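# Sensing Range and Grid Size in Multi-Agent Source Seeking: Near-Tight Regret Bounds Against Internal Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to logarithmic factors, the minimax expected regret of multi-agent source seeking under the internal disturbances of Du, Qian, Claudel and Sun. A fixed number of agents observes, in unit Gaussian noise, a $[0,1]$-valued field on $N$ cells for $K$ steps. The linear dynamics are known and uniformly well-conditioned. The disturbances are fixed in advance, and their Euclidean norms sum to at most a known budget $B$. For regular sensing patterns in which an agent sees about a fraction $1/Z$ of the field, such as discs of moderate radius on a lattice, the rate is

$$\min\Big\{K,\ \ \sqrt{NK}+(NZ)^{1/6}B^{1/3}K^{2/3},\ \ Z^{1/3}K^{2/3}+(ZB)^{2/7}K^{5/7}\Big\}.$$

Thus, for fixed $Z$, the familiar exponents $1/2$ and $2/3$ require a polynomial dependence on the grid size. Without it, the optimal exponents are $2/3$ and $5/7$. The lower bound uses time-invariant orthogonal dynamics. The upper bound is attained in polynomial time by a stack of modified Kalman filters.

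## I. Introduction

In online source seeking, a team of agents tries to occupy the largest values of a field that it can measure only locally and noisily [1]–[3]. Du, Qian, Claudel and Sun [1] consider a field on $N$ cells that follows known linear dynamics and is subject to non-stochastic disturbances of total size $B$. Over $K$ steps, they state the regret bound $\widetilde{\mathcal O}(N^2\sqrt K+N^{5/2}B)$ for external disturbances, which only corrupt the measured state. For internal disturbances, which are carried along by the dynamics, they state $\widetilde{\mathcal O}(N^2B^{1/3}K^{2/3})$.

A distinctive feature of their model is that an agent measures a whole area around its position. Their bounds do not benefit from this. If the discretization is refined while the physical sensing radius stays the same, the bounds deteriorate, although each agent sees the same fraction of the field. Two questions follow: i) how far can the powers of $N$ be reduced; and ii) can a wide sensing area remove them altogether?

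For one agent and identity dynamics, known results answer the second question positively. We show that the answer changes once the field evolves, even if its dynamics are known, time-invariant and norm-preserving. Such dynamics can store many faint patterns far from the sources and bring them to the sources one after another. An agent must then either learn each pattern as it arrives, or abandon the sources to inspect many patterns at once. Balancing these two options leads to the exponent $5/7$.

### A. Related Works

Confidence-bound methods for source seeking were developed in [3] for static fields and in [1], [2] for dynamical ones. With one agent, identity dynamics and single-cell sensing, the problem is a non-stationary multi-armed bandit. Its rate $(NB)^{1/3}K^{2/3}$ is due to Besbes, Gur and Zeevi [4], and our lower bound is essentially theirs in that regime.

General dynamics turn the problem into a drifting linear bandit with a changing action set. Sliding-window and discounted estimators for such bandits were analyzed in [5], [6]. Zhao and Zhang [7] observed that these analyses infer $\|U^{-1}V\|\le1$ from $0\preceq V\preceq U$, which is false in general, and that the repaired bounds scale as $B^{1/4}K^{3/4}$. Step (8.d) in Appendix II-D of [1] makes the same inference, so we do not rely on the guarantees of [1].

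The closest upper bound we know is by Hu, Yao, Zhang and Zhou [8]. For finitely many actions in dimension $N$, and parameters in the unit ball, they obtain $\widetilde{\mathcal O}(\sqrt{NK}+N^{1/2}B^{1/3}K^{2/3})$. They show that the exponents of $B$ and $K$ are optimal and leave a gap in the dimension. Their model has no side observations.

Side observations are studied through feedback graphs [9], [10]. For one agent and identity dynamics, restarting a feedback-graph algorithm as in [4] gives

$$\widetilde{\mathcal O}\big(\sqrt{ZK}+(ZB)^{1/3}K^{2/3}\big),\tag{1}$$

where $Z$ is the number of sensing zones defined in Section II. Costly but informative actions are known to produce $K^{2/3}$ rates [10]. Kocák and Carpentier [11] characterize the transition between $\sqrt K$ and $K^{2/3}$ for a fixed graph, and Wen, Han and Zhou [12] show that contexts can reduce the value of graph feedback. These works do not treat a drifting linear parameter.

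### B. Statement of Contributions

Under the assumptions of Section II, we prove lower and upper bounds that match in $N$, $Z$, $B$ and $K$, up to a constant times $\log^3(4NK)$. The coefficient of $B^{1/3}K^{2/3}$ becomes $(NZ)^{1/6}\le N^{1/3}$, compared with $N^2$ in [1] and $N^{1/2}$ in [8]. On fine grids this term gives way to $(ZB)^{2/7}K^{5/7}$. In particular, (1) does not extend to known orthogonal dynamics.

Several ingredients are borrowed. Keeping separate data for each accuracy level is due to Auer [13] and Chu et al. [14]. The latter also obtain lower bounds by placing independent subproblems in orthogonal directions. Accepting and rejecting candidates follows [15], and random re-exploration at several scales follows [16]. The process noise in our filter is the anti-windup choice of Stenlund and Gustafsson [17]. To our knowledge, the rate, the construction in Section IV-A, and the potential argument behind Proposition 2 are new.

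## II. Problem Statement

### A. Environment with Internal Disturbances

Let $\mathcal S$ be a set of $N$ cells. The states $\phi_0,\dots,\phi_{K-1}\in\mathbb R^N$ satisfy

$$\phi_{k+1}=A_{k+1}\phi_k+\delta_k,\tag{2}$$

where the matrices $A_k$ are deterministic and known. This is the Type II model of [1]. We write $A[k:t]=A_k\cdots A_t$, with the empty product equal to the identity $\mathbf I$. The norm $\|\cdot\|$ is Euclidean, and we set $\delta_{K-1}=0$.

**Assumption 1.** There are known constants $0<\underline\alpha\le1\le\bar\alpha$ such that $\underline\alpha\mathbf I\preceq A[k:t]^\top A[k:t]\preceq\bar\alpha\mathbf I$ for all $k\ge t\ge1$.

**Assumption 2.** The unknown vectors $\phi_0$ and $\delta_k$ are fixed before the search starts, and $\sum_k\|\delta_k\|\le B$ for a known $B\ge0$.

**Assumption 3.** Every state lies in $[0,1]^N$.

Assumption 3 bounds each entry, whereas [1] bounds $\|\phi_k\|$. Remark 1 compares the two normalizations.

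### B. Multi-Agent Source Seeking with Sensing Areas

At each step, $I\le N$ agents choose positions $p_k[1],\dots,p_k[I]\in\mathcal S$. An agent at $p$ reads $\phi_k(s)$ plus standard Gaussian noise for every $s$ in a known sensing area $\mathcal C(p)$. The noises are independent across agents, cells and steps. As in [1], measurements are pooled and motion is unrestricted. Algorithms know $K$ and may randomize.

With $S_k=\{p_k[1],\dots,p_k[I]\}$, the regret is

$$r_k=\max_{|S|=I}\sum_{s\in S}\phi_k(s)-\sum_{s\in S_k}\phi_k(s)\in[0,I],\qquad R_K=\sum_{k=0}^{K-1}r_k .$$

**Assumption 4.** The sensing pattern is regular in the following sense.

a) $\mathcal S$ is partitioned into $Z$ nonempty *zones*, and $\mathcal C(p)$ contains the zone of $p$ for every $p$.

b) For a constant $c_0\in(0,1]$ and an integer $a\ge\max\{2I,c_0Z\}$, there are $2a$ disjoint *patches* of at least $c_0N/Z$ cells each, and no sensing area meets two patches.

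Part a) gives the upper bound, and part b) gives the lower bound. Section V verifies both for circular sensing areas. We treat $I$, $c_0$, $\underline\alpha$ and $\bar\alpha$ as constants. Define

$$\Delta_1=\max\Big\{\Big(\frac NK\Big)^{1/2},\Big(\frac{\sqrt{NZ}\,B}{K}\Big)^{1/3}\Big\},\qquad \Delta_2=\max\Big\{\Big(\frac ZK\Big)^{1/3},\Big(\frac{ZB}{K}\Big)^{2/7}\Big\},\tag{3}$$

and $\Delta_\star=\min\{1,\Delta_1,\Delta_2\}$. Then $\Delta_\star\ge K^{-1/2}$, and $K\Delta_\star$ is within a factor of two of the rate in the abstract.

## III. Development of the Online Algorithm

The algorithm has two components: 1) a Kalman filter whose covariance has a prescribed floor; and 2) a rule that consults several such filters in order of increasing accuracy.

### A. Estimation with a Covariance Floor

Put $G_k=A[k:1]$, $\theta_k=G_k^{-1}\phi_k$ and $x_k(s)=G_k^\top e_s$, where $e_s$ is the unit vector of cell $s$. Set $\theta_K=\theta_{K-1}$. Assumption 1 gives

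$$\phi_k(s)=x_k(s)^\top\theta_k,\qquad \|x_k(s)\|^2\le\bar\alpha,\qquad \|\theta_{k+1}-\theta_k\|\le\|\delta_k\|/\sqrt{\underline\alpha}.\tag{4}$$

A filter has a floor $\eta>0$ and a discount $\gamma\in(0,1]$. At step $k$ it receives readings $z_k=X_k\theta_k+v_k$ of a possibly empty set of cells. The rows of $X_k$ are the corresponding vectors $x_k(s)^\top$, and $v_k$ is the noise. Starting from $\widehat\theta_0=0$ and $\Sigma_0=\eta\mathbf I$, it computes

$$\begin{aligned}
\Sigma_{k+1/2}&=(\Sigma_k^{-1}+X_k^\top X_k)^{-1},\\
\widehat\theta_{k+1}&=\widehat\theta_k+\Sigma_{k+1/2}X_k^\top(z_k-X_k\widehat\theta_k),\\
Q_k&=\eta\mathbf I-(\eta^{-1}\mathbf I+X_k^\top X_k)^{-1},\\
\Sigma_{k+1}&=\gamma^{-1}(\Sigma_{k+1/2}+Q_k).
\end{aligned}\tag{5}$$

With no readings, the estimate is unchanged and $\Sigma_{k+1}=\Sigma_k/\gamma$.

Since $\mathbf I-\Sigma_{k+1/2}X_k^\top X_k=\Sigma_{k+1/2}\Sigma_k^{-1}$, the error splits into a bias and a noise term: $\widehat\theta_k-\theta_k=b_k+\xi_k$. Here $b_0=-\theta_0$, $\xi_0=0$, and

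$$b_k'=\Sigma_{k+1/2}\Sigma_k^{-1}b_k,\qquad b_{k+1}=b_k'-(\theta_{k+1}-\theta_k),\qquad \xi_{k+1}=\Sigma_{k+1/2}(\Sigma_k^{-1}\xi_k+X_k^\top v_k).$$

We track the bias through

$$W_k=b_k^\top\Sigma_k^{-1}b_k,\qquad W_k'=b_k'^\top\Sigma_{k+1}^{-1}b_k',\qquad d_k=(X_kb_k)^\top(\mathbf I+X_k\Sigma_kX_k^\top)^{-1}X_kb_k .$$

**Lemma 1.** Under Assumption 1, the filter (5) has the following properties.

1) $\Sigma_k\succeq\eta\mathbf I$ for all $k$, with equality if $\gamma=1$.

2) $\displaystyle\frac{\det\Sigma_{k+1}}{\det\Sigma_k}\le\gamma^{-N}\,\frac{\det(\mathbf I+\eta X_kX_k^\top)}{\det(\mathbf I+X_k\Sigma_kX_k^\top)}\le\gamma^{-N}$.

3) If the matrices $X_k$ are deterministic, then $\xi_k$ is centered Gaussian with covariance at most $\Sigma_k$.

4) $W_k'\le\gamma(W_k-d_k)$ and $\sqrt{W_{k+1}}\le\sqrt{W_k'}+\|\delta_k\|/\sqrt{\underline\alpha\eta}$.

*Proof:* See Appendix I.

### B. Multi-Agent Source Seeking via Layered Filters

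Let $\Lambda=\log(4NK)$. Let $J\ge1$ be the integer for which $\Delta:=2^{-J}$ lies in $(\Delta_\star/4,\Delta_\star/2]$. For $j\ge1$, set

$$\epsilon_j=2^{-j},\qquad h_j=\frac{\epsilon_j^2}{16\Lambda},\qquad \eta_j=\frac{h_j}{\bar\alpha},\qquad \pi_j=\frac{\Delta}{2\epsilon_j}.$$

Each level $j\in\{1,\dots,J\}$ has its own filter $(\widehat\theta^j_k,\Sigma^j_k)$, with floor $\eta_j$ and discount $\gamma_j$. The remaining parameters depend on the regime.

- *Discount mode*, used if $\Delta_1\le\Delta_2$: $\gamma_j=1-\pi_jh_j/N$ and $\pi_0=0$.
- *Survey mode*, used otherwise: $\gamma_j=1$ and $\pi_0=\Delta$.

Within a step, level $j$ receives a set $\mathcal V_j$ of accepted cells and a disjoint set $\mathcal U_j$ of undecided cells. A set $S$ is *$j$-admissible* if $|S|=I$ and $\mathcal V_j\subseteq S\subseteq\mathcal V_j\cup\mathcal U_j$. All free choices below follow a fixed ordering of the cells.

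> **Algorithm 1: Source seeking with layered filters**
>
> At each time $k$, set $\mathcal V_1=\emptyset$ and $\mathcal U_1=\mathcal S$. For $j=1,\dots,J$:
>
> **Step 1** (*Checking*). If some $s\in\mathcal U_j$ has $x_k(s)^\top\Sigma_k^jx_k(s)>2h_j$, occupy a $j$-admissible set containing $s$. Assign one reading of $s$ to filter $j$, and leave the loop.
>
> **Step 2** (*Sampling*). Draw a zone uniformly. Independently, select one of three outcomes.
> - With probability $\pi_j$, *probe*. If the zone meets $\mathcal U_j$, occupy a $j$-admissible set containing a cell of the intersection, and assign that agent's readings of the whole zone to filter $j$. Otherwise occupy any $j$-admissible set. Leave the loop.
> - With probability $\pi_0$, *survey*. Occupy any $I$ cells, one of them in the zone. Assign that agent's readings of the zone to filter $j$, and leave the loop.
> - Otherwise, go to Step 3.
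>
> **Step 3** (*Narrowing*). Let $\widehat\phi(s)=x_k(s)^\top\widehat\theta_k^j$, and let $\tau$ be its $(I-|\mathcal V_j|)$-th largest value on $\mathcal U_j$. Set
> $$\mathcal V_{j+1}=\mathcal V_j\cup\{s\in\mathcal U_j:\widehat\phi(s)>\tau+2\epsilon_j\},\qquad \mathcal U_{j+1}=\{s\in\mathcal U_j:|\widehat\phi(s)-\tau|\le2\epsilon_j\}.$$
>
> If the loop runs to its end, occupy a $(J+1)$-admissible set. In every case, update all filters by (5), each with only the readings assigned to it.

In Step 3, fewer than $I-|\mathcal V_j|$ estimates exceed $\tau$, and at least that many are no smaller than $\tau$. By induction, $1\le I-|\mathcal V_j|\le|\mathcal U_j|$ at every level, so the required admissible sets exist. A time step takes $\mathcal O(JN^3)$ arithmetic operations and involves no enumeration of joint positions.

## IV. Regret Analysis

### A. On the Lower Bound

The hard environment consists of $a$ rings of cells, each carrying a slowly rotating wave. Fix integers $M,\ell\ge1$ and an amplitude $\mu>0$, and put $q=2M-1$.

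Ring $u\in\{1,\dots,a\}$ has cells $(u,0),\dots,(u,q-1)$. The cell $(u,0)$ lies in patch $u$ and is called a *station*. The other cells of the ring lie in patch $a+u$. Cells outside the rings always have value zero. By Assumption 4b), an agent sees cells of at most one ring, and an agent at a station sees no ring cell other than that station.

The waves are built from the normalized Fejér kernel

$$g(t)=\frac1M\sum_{|r|<M}\Big(1-\frac{|r|}M\Big)\cos\frac{2\pi rt}{M}=\Big(\frac{\sin\pi t}{M\sin(\pi t/M)}\Big)^2 .$$

For $0\le m<M$, define $f_{k,m}\in\mathbb R^q$ by $f_{k,m}(i)=g(k/\ell-m+iM/q)$. A *pattern* is a list $\sigma=(\sigma_0,\dots,\sigma_{M-1})$ of probability vectors in $\mathbb R^a$. It defines the field

$$\phi_k^\sigma(u,i)=\tfrac12\mathbb 1\{i=0\}+\mu\sum_{m=0}^{M-1}\sigma_m(u)f_{k,m}(i).\tag{6}$$

If $\sigma_m=e_u$, then station $u$ is the best cell around time $m\ell$. Appendix II-A shows that all the fields (6) are undisturbed trajectories of the same orthogonal matrix. The disturbance is used only to replace the pattern every $M\ell$ steps.

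**Proposition 1.** Let Assumption 4 hold. Suppose that $\mu>0$ and the positive integers $M,\ell,L$ satisfy

$$2M-2\le\frac{c_0N}{Z},\quad M\mu\le\frac14,\quad \ell\mu^2\le\frac{a}{12I},\quad LM\ell\le K,\quad 2(L-1)\sqrt M\mu\le B.\tag{7}$$

Then there is an orthogonal matrix $A$ such that, with $A_k\equiv A$, every algorithm has $\mathbb E[R_K]\ge\mu LM\ell/32$ on some environment satisfying Assumptions 2 and 3. This environment also has $\|\phi_k\|\le\sqrt Z$ for all $k$.

*Proof:* See Appendix II-A.

**Theorem 1.** Let Assumption 4 hold, and let $K\ge1$ and $B\ge0$. There is an orthogonal matrix $A$, depending on the problem parameters but not on the algorithm, with the following property. For $A_k\equiv A$, every algorithm has

$$\mathbb E[R_K]\ge\frac{c_0}{64}\sqrt{\frac{c_0}{24I}}\;K\Delta_\star$$

on some environment satisfying Assumptions 1–3.

*Proof:* See Appendix II-B.

**Remark 1.** The hard environments satisfy the Euclidean state bound of [1] with $\bar\phi=\sqrt Z$. For fixed $Z$, the lower bound therefore also holds in that normalization, with a constant $\bar\phi$. The dependence on $Z$ is claimed only under Assumption 3.

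### B. On the Upper Bound

Separating the data by level controls the noise $\xi_k^j$. The main task is to count the steps at which the bias can mislead a level. Let $\mathcal E_k^j$ be the event that level $j$ reaches Step 2 at time $k$ and $|x_k(s)^\top b_k^j|>\epsilon_j/2$ for some $s\in\mathcal U_j$. Put $\chi=\bar\alpha/\underline\alpha$, and

$$n_j=N/Z\ \text{ in discount mode},\qquad n_j=\chi/\epsilon_j\ \text{ in survey mode}.$$

**Proposition 2.** Under Assumptions 1–3 and 4a), every level $j\le J$ satisfies

$$\epsilon_j\sum_{k=0}^{K-1}\mathbb P(\mathcal E_k^j)\le\frac{32\Lambda Z}{\Delta}\Big(n_j\log\Big(1+\frac N{\eta_j}\Big)+\frac{4B\sqrt{\chi n_j}}{\epsilon_j}\Big).$$

*Proof:* See Appendix II-C.

**Theorem 2.** Under Assumptions 1–3 and 4a), Algorithm 1 satisfies

$$\mathbb E[R_K]\le C\log^3(4NK)\,K\Delta_\star,$$

where $C$ depends only on $I$, $\underline\alpha$ and $\bar\alpha$.

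*Proof:* See Appendix II-D.

### C. Further Discussions

First, the two theorems show that the minimax expected regret under Assumptions 1–4 is $\widetilde\Theta(K\Delta_\star)$. If $N\ge Z^{2/3}K^{1/3}$, then $N\ge Z/\Delta_2$, and substituting this into (3) gives $\Delta_2\le\Delta_1$. Beyond this resolution, refining the grid at fixed $Z$ affects only logarithmic factors.

Second, the exponent $5/7$ has a short informal explanation. Finding a station that is better by $\mu$ takes about $\ell=Z/\mu^2$ steps and costs $\mu\ell$. Inspecting all the stored waves at once costs about $\ell$, so it does not pay until about $M=1/\mu$ waves are stored. Replacing all $M$ waves uses only about $\sqrt M\mu=\sqrt\mu$ of the Euclidean budget. Doing so every $M\ell$ steps gives $B\approx K\mu^{7/2}/Z$, and the regret is $K\mu$. A coarse grid has room for only $M\approx N/Z$ waves, which gives the coefficient $(NZ)^{1/6}$ instead.

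Third, the external and internal models of [1] coincide when $B=0$. Hence the lower bound of order $\min\{K,\sqrt{NK},Z^{1/3}K^{2/3}\}$ also applies to external disturbances. We do not determine the optimal dependence on $B$ for that type. Our lower bound is a worst case over the dynamics allowed by Assumption 1, and particular dynamics can be easier, as (1) shows.

## V. Example: Circular Sensing on a Lattice

Consider a $D\times D$ lattice, so $N=D^2$. Let $\mathcal C(p)$ be the disc of integer radius $R\ge0$ around $p$. Put $w=\lfloor R/2\rfloor+1$, and suppose that

$$\nu:=\big\lceil\lfloor D/w\rfloor/5\big\rceil^2\ge4I.\tag{8}$$

This allows $R$ to be a fixed fraction of $D$. It holds for the geometry simulated in [1], where $D=50$, $R=5$ and $I=3$.

Tile the lattice by squares of side $w$, truncated at the boundary. Each has diameter at most $\sqrt2(w-1)\le R$, so they are zones, and $Z=\lceil D/w\rceil^2$.

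Take as patches the complete squares whose row and column indices, counted from zero, are multiples of five. There are $\nu\ge Z/100$ of them, each with $w^2\ge N/Z$ cells. Cells in different patches are at distance at least $4w+1>2R$. Thus Assumption 4 holds with $a=\lfloor\nu/2\rfloor$ and $c_0=1/400$.

Here $Z$ is of order $N/(R+1)^2$, so $K\Delta_1$ is of order

$$\sqrt{NK}+\Big(\frac{N}{R+1}\Big)^{1/3}B^{1/3}K^{2/3}.$$

In this regime the radius does not reduce the first term at all. It divides the second by $(R+1)^{1/3}$. The corresponding gains in (1) are $R+1$ and $(R+1)^{2/3}$.

Finally, consider refining the grid at a fixed physical sensing range.

**Corollary 1.** Fix an integer $\kappa\ge1$ with $\lceil\kappa/5\rceil^2\ge4I$, and consider the lattices $D=\kappa w$, $R=2(w-1)$, $w\ge1$. Let $x\ge0$. Under Assumptions 1–3, an expected regret of $\widetilde{\mathcal O}(N^xK^y)$, uniformly in $w$ and $K$, is achievable

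- for $B=0$, if and only if $y\ge1/2$ and $y+x/3\ge2/3$;
- for $B=1$, if and only if $y\ge2/3$ and $y+2x/7\ge5/7$.

*Proof:* Here $Z=\kappa^2$ is constant. Write $N=K^t$. By Theorems 1 and 2, the regret exponent is $\min\{1/2+t/2,\,2/3\}$ for $B=0$ and $\min\{2/3+t/6,\,5/7\}$ for $B=1$. The line $y+xt$ lies above such a function on $t\ge0$ exactly when it does so at $t=0$ and at the breakpoint. The breakpoints are $1/3$ and $2/7$, and the lattices realize each of these values of $N$ up to a constant factor. ∎

## VI. Conclusion

For a fixed team, a regular sensing pattern and known well-conditioned dynamics, we have characterized the regret against internal disturbances that are fixed in advance and have a known budget. The characterization is tight up to logarithmic factors. The factor $N^2$ of [1] can be replaced by $N^{1/2}$ in the undisturbed term and by $(NZ)^{1/6}$ in the disturbance term. For fixed $Z$, removing the polynomial dependence on $N$ raises the horizon exponents to $2/3$ and $5/7$.

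## Appendix I: Proof of Lemma 1

Write $X=X_k$ and $\Omega=\eta^{-1}\mathbf I+X^\top X$, so that $Q_k=\eta\mathbf I-\Omega^{-1}\succeq0$.

*Statement 1).* If $\Sigma_k\succeq\eta\mathbf I$, then $\Sigma_{k+1/2}\succeq\Omega^{-1}$, and so $\Sigma_{k+1}\succeq\gamma^{-1}\eta\mathbf I$. If $\Sigma_k=\eta\mathbf I$, both relations are equalities. The claim follows by induction.

*Statement 2).* Since $\Sigma_{k+1/2}^{-1}\preceq\Omega$,

$$\frac{\det(\Sigma_{k+1/2}+Q_k)}{\det\Sigma_{k+1/2}}=\det\big(\mathbf I+Q_k^{1/2}\Sigma_{k+1/2}^{-1}Q_k^{1/2}\big)\le\det(\mathbf I+Q_k\Omega)=\det(\eta\Omega)=\det(\mathbf I+\eta XX^\top).$$

Also $\det\Sigma_{k+1/2}=\det\Sigma_k/\det(\mathbf I+X\Sigma_kX^\top)$. This proves the first inequality. The second follows from Statement 1).

*Statement 3).* The vector $\xi_k$ is linear in the noises before time $k$, so it is centered Gaussian. If its covariance is at most $\Sigma_k$, then that of $\xi_{k+1}$ is at most

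$$\Sigma_{k+1/2}(\Sigma_k^{-1}+X^\top X)\Sigma_{k+1/2}=\Sigma_{k+1/2}\preceq\Sigma_{k+1}.$$

*Statement 4).* We have $\Sigma_{k+1}^{-1}\preceq\gamma\Sigma_{k+1/2}^{-1}$. The matrix inversion lemma gives $\Sigma_{k+1/2}=\Sigma_k-\Sigma_kX^\top(\mathbf I+X\Sigma_kX^\top)^{-1}X\Sigma_k$. Therefore

$$W_k'\le\gamma\, b_k^\top\Sigma_k^{-1}\Sigma_{k+1/2}\Sigma_k^{-1}b_k=\gamma(W_k-d_k).$$

The second claim follows from the triangle inequality in the norm defined by $\Sigma_{k+1}^{-1}\preceq\eta^{-1}\mathbf I$, together with (4). ∎

## Appendix II: Proofs of Main Theorems

### A. Proof of Proposition 1

The first condition in (7) ensures that the rings fit in their patches.

The kernel $g$ is nonnegative, has period $M$, and has degree $M-1$ and constant term $1/M$. Hence $\sum_{i=0}^{p-1}g(t+iM/p)=p/M$ for every real $t$ and integer $p\ge M$. Taking $p=M$, $p=q$ and $p=M\ell$ gives

$$\sum_{m}f_{k,m}(i)=1,\qquad \sum_{i}f_{k,m}(i)<2,\qquad \sum_{k=k_0}^{k_0+M\ell-1}f_{k,m}(0)=\ell\tag{9}$$

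for every integer $k_0$. In particular $0\le f_{k,m}(i)\le1$. Moreover,

$$g(t)\ge\Big(\frac{\sin\pi t}{\pi t}\Big)^2\ge\frac8{\pi^2}>\frac45\qquad\text{for }|t|\le\frac14.\tag{10}$$

**Lemma 2.** There is an orthogonal matrix $A$ with $\phi_{k+1}^\sigma=A\phi_k^\sigma$ for all $k$ and all patterns $\sigma$. Furthermore, $\phi_k^\sigma\in[0,1]^N$, $\|\phi_k^\sigma\|\le\sqrt Z$, and $\|\phi_k^\sigma-\phi_k^{\sigma'}\|\le2\sqrt M\mu$ for any two patterns.

*Proof:* Consider the $q$-dimensional space of real trigonometric polynomials of period $M$ and degree at most $M-1$. The square of such a polynomial has degree less than $q$. Its sum over the points $iM/q$, $0\le i<q$, is therefore $q$ times its mean.

It follows that sampling at these points is a bijection onto $\mathbb R^q$, and that translation preserves the norm of the sample vector. Translation by $1/\ell$ thus induces an orthogonal matrix $T$ with $Tf_{k,m}=f_{k+1,m}$.

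Let $\mathbf 1$ denote an all-ones vector, and let $\Pi=\mathbf 1\mathbf 1^\top/a$ act on $\mathbb R^a$. On the ring cells, identified with $\mathbb R^a\otimes\mathbb R^q$, define

$$A=\Pi\otimes\mathbf I+(\mathbf I-\Pi)\otimes T.$$

On the other cells, let $A$ be the identity. This matrix is orthogonal. By the first identity in (9),

$$\phi_k^\sigma=\mathbf 1\otimes\Big(\frac12e_0+\frac\mu a\mathbf 1\Big)+\mu\sum_m\Big(\sigma_m-\frac1a\mathbf 1\Big)\otimes f_{k,m}.$$

The matrix $A$ fixes the first term and advances $k$ by one in the second.

The entries of $\phi_k^\sigma$ lie in $[0,1/2+\mu]\subseteq[0,1]$. For any vectors $y_m\in\mathbb R^a$, Jensen's inequality and (9) give

$$\Big\|\sum_my_m\otimes f_{k,m}\Big\|^2\le\sum_i\sum_mf_{k,m}(i)\|y_m\|^2\le2\sum_m\|y_m\|^2 .$$

Taking $y_m=\sigma_m-\sigma_m'$, for which $\|y_m\|^2\le2$, proves the distance bound. Taking $y_m=\sigma_m$ gives $\|\phi_k^\sigma\|\le\sqrt a/2+\mu\sqrt{2M}$. A zone meets at most one patch, so $2a\le Z$. Since also $2M\mu^2\le1/8$, the norm is at most $\sqrt Z$. ∎

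Divide the first $LM\ell$ steps into $L$ *epochs* of length $M\ell$. For each epoch, draw $u_0,\dots,u_{M-1}$ independently and uniformly from $\{1,\dots,a\}$, and use the pattern $\sigma_m=e_{u_m}$. Keep the last pattern until the end of the horizon.

By Lemma 2, each of the $L-1$ changes of pattern is a disturbance of norm at most $2\sqrt M\mu$. By (7), every realization satisfies Assumptions 2 and 3. Since $r_k\ge0$, it suffices to show that the regret in each epoch, averaged over the patterns, is at least $\mu M\ell/32$ in expectation.

Fix an epoch starting at time $k_0$. Condition on everything before it and on the algorithm's random seed. We use three terms.

- A step is *away* if some agent is not at a station.
- A step $k$ is a *core step of slot $m$* if $0\le k-k_0-m\ell\le\ell/4$. The slots have disjoint sets of core steps, at least $\ell/4$ each.
- A core step of slot $m$ is a *miss* if no agent is at station $u_m$.

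Stations have value at least $1/2$, and all other cells have value at most $\mu\le1/4$. At an away step, moving an off-station agent to a free station shows that $r_k\ge1/4$.

The excesses of the stations over $1/2$ are nonnegative and sum to $\mu$. At a core step of slot $m$, (10) shows that station $u_m$ has excess at least $4\mu/5$. Every other cell then has value at most $1/2+\mu/5$. Hence every miss has $r_k\ge\mu/2$.

Define a *truncated* algorithm that follows the given one until it has made $\ell$ away steps in this epoch, and then keeps all agents at fixed stations. Let $H\le M\ell$ be its number of misses. Run the two algorithms with the same noise.

If the given algorithm makes at least $\ell$ away steps, its regret in the epoch is at least $\ell/4\ge\mu M\ell\ge\mu H$. Otherwise the two algorithms coincide. In both cases,

$$\text{regret of the given algorithm in the epoch}\ \ge\ \mu H/2.\tag{11}$$

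**Lemma 3.** The truncated algorithm misses each core step with probability at least $1/4$.

*Proof:* Fix a slot $m$ and condition also on $u_{m'}$ for all $m'\ne m$. Let $\mathbb P_u$ be the law of the epoch's readings when $\sigma_m=e_u$. Let $\mathbb P_0$ be their law when $\sigma_m=\mathbf 1/a$.

We use two standard facts [18, Chs. 14–15]. By the chain rule, $\mathrm{KL}(\mathbb P_0\|\mathbb P_u)$ is half the $\mathbb P_0$-expected sum, over all readings, of the squared difference between their two means. By Pinsker's inequality, total variation distance is at most $\sqrt{\mathrm{KL}/2}$.

At cell $(u',i)$ and time $k$, the difference of means is $\mu(\mathbb 1\{u'=u\}-1/a)f_{k,m}(i)$. Its square, averaged over $u$, is at most $\mu^2f_{k,m}(i)/a$.

An agent at a station thus contributes at most $\mu^2f_{k,m}(0)/a$. Any other agent sees at most one ring, and contributes at most $2\mu^2/a$ by (9). There are at most $\ell$ away steps. Using (9) and (7),

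$$\frac1a\sum_{u=1}^a\mathrm{KL}(\mathbb P_0\|\mathbb P_u)\le\frac{\mu^2}{2a}(I\ell+2I\ell)\le\frac18 .$$

By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$. At most $I$ stations are occupied at any time $k$, so

$$\frac1a\sum_{u=1}^a\mathbb P_u\big(\text{station }u\text{ is occupied at time }k\big)\le\frac Ia+\frac14\le\frac34 .\qquad∎$$

Lemma 3 gives $\mathbb E[H]\ge M\ell/16$. By (11), the expected regret in the epoch is at least $\mu M\ell/32$. Summing over epochs, some fixed realization of the patterns attains the claimed bound. ∎

### B. Proof of Theorem 1

Put $n=\min\{N/Z,1/\Delta_\star\}\ge1$. We first show that

$$K\Delta_\star^2\le Z\max\{n,\ \sqrt n\,B/\Delta_\star\}.\tag{12}$$

If $n=N/Z$, use $\Delta_\star\le\Delta_1$: either $K\Delta_\star^2\le N$ or $K\Delta_\star^3\le\sqrt{NZ}B$. If $n=1/\Delta_\star$, use $\Delta_\star\le\Delta_2$: either $K\Delta_\star^3\le Z$ or $K\Delta_\star^{7/2}\le ZB$. Each case gives (12).

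Let $c_1=\sqrt{c_0/(24I)}<1/4$ and $\mu=c_1\Delta_\star$. Choose

$$\ell=\min\Big\{K,\Big\lceil\frac Z{\Delta_\star^2}\Big\rceil\Big\},\quad M=\min\Big\{\Big\lfloor\frac K\ell\Big\rfloor,\Big\lceil\frac{c_0n}2\Big\rceil\Big\},\quad L=\min\Big\{\Big\lfloor\frac K{M\ell}\Big\rfloor,\,1+\Big\lfloor\frac B{\sqrt n\Delta_\star}\Big\rfloor\Big\}.$$

These are positive integers, with $LM\ell\le K$ and $M\le\lceil n/2\rceil\le n$. The other conditions in (7) hold because

$$2M-2<c_0n\le\frac{c_0N}Z,\qquad M\mu\le c_1,\qquad \ell\mu^2\le2c_1^2Z\le\frac a{12I},\qquad 2(L-1)\sqrt M\mu\le2c_1B.$$

If any of the three minima is attained by its first argument, then $LM\ell\ge K/2$. Otherwise, by (12),

$$LM\ell\ge\max\Big\{1,\frac B{\sqrt n\Delta_\star}\Big\}\cdot\frac{c_0n}2\cdot\frac Z{\Delta_\star^2}\ge\frac{c_0K}2 .$$

Proposition 1 now gives $\mathbb E[R_K]\ge c_0c_1K\Delta_\star/64$. An orthogonal matrix satisfies Assumption 1. ∎

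### C. Proof of Proposition 2

Fix $j$ and omit it from the filter variables. Put

$$\rho=\frac{\Delta\epsilon_j}{32\Lambda Zn_j}.$$

Let $\mathcal F_k$ be generated by the history before time $k$ and the random draws of levels $1,\dots,j-1$ at time $k$. Then $b_k$, $W_k$ and $\mathcal E_k^j$ are $\mathcal F_k$-measurable. The draw of level $j$ at time $k$ is independent of $\mathcal F_k$.

**Lemma 4.** We always have $W_k'\le W_k$. On $\mathcal E_k^j$,

$$\mathbb E[W_k-W_k'\mid\mathcal F_k]\ge\rho\,(W_k+\Lambda n_j).$$

*Proof:* Lemma 1-4) gives $W_k-W_k'\ge(1-\gamma_j)W_k+\gamma_jd_k\ge0$.

*Contribution of probes.* On $\mathcal E_k^j$, fix $s\in\mathcal U_j$ with $|x_k(s)^\top b_k|>\epsilon_j/2$. With conditional probability $\pi_j/Z$, level $j$ probes the zone of $s$. In that case $x_k(s)^\top$ is a row of $X_k$.

For a positive definite matrix $V$, the Cauchy–Schwarz inequality gives $y^\top V^{-1}y\ge y_i^2/V_{ii}$. Since Step 1 was passed,

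$$d_k\ge\frac{(x_k(s)^\top b_k)^2}{1+x_k(s)^\top\Sigma_kx_k(s)}\ge\frac{\epsilon_j^2/4}{1+2h_j}\ge\frac{\epsilon_j^2}8 .$$

As $\gamma_j\ge1/2$, probes contribute at least $\pi_j\epsilon_j^2/(16Z)=\rho\Lambda n_j$ to $\mathbb E[\gamma_jd_k\mid\mathcal F_k]$.

*Discount mode.* Here $1-\gamma_j=\pi_jh_j/N=\rho$, which supplies the term $\rho W_k$.

*Survey mode.* Here $\Sigma_k=\eta_j\mathbf I$. The matrix $X_kX_k^\top$ is a principal submatrix of $G_kG_k^\top\preceq\bar\alpha\mathbf I$. Hence $d_k\ge\|X_kb_k\|^2/(1+h_j)\ge\|X_kb_k\|^2/2$.

Each zone is surveyed with probability $\Delta/Z$, and these outcomes are disjoint from probes. Since the zones partition $\mathcal S$, surveys contribute at least

$$\frac\Delta{2Z}\|G_kb_k\|^2\ge\frac{\Delta\underline\alpha\eta_j}{2Z}W_k=\rho W_k.\qquad∎$$

Define $\Psi(W)=\log\big(1+W/(\Lambda n_j)\big)$. Concavity gives $\Psi(W_k)-\Psi(W_k')\ge(W_k-W_k')/(W_k+\Lambda n_j)$. By Lemma 4,

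$$\mathbb E[\Psi(W_k)-\Psi(W_k')]\ge\rho\,\mathbb P(\mathcal E_k^j).\tag{13}$$

On $[0,\infty)$, the function $y\mapsto\Psi(y^2)$ is increasing, with derivative $2y/(y^2+\Lambda n_j)\le(\Lambda n_j)^{-1/2}$. Since $\underline\alpha\eta_j\Lambda=\epsilon_j^2/(16\chi)$, Lemma 1-4) gives

$$\Psi(W_{k+1})-\Psi(W_k')\le\frac{4\|\delta_k\|}{\epsilon_j}\sqrt{\frac\chi{n_j}}.\tag{14}$$

Finally, $\Psi\ge0$, $\Lambda n_j\ge1$ and $W_0=\|\phi_0\|^2/\eta_j\le N/\eta_j$. Summing (13) and (14) over $k$ yields

$$\rho\sum_{k=0}^{K-1}\mathbb P(\mathcal E_k^j)\le\log\Big(1+\frac N{\eta_j}\Big)+\frac{4B}{\epsilon_j}\sqrt{\frac\chi{n_j}} .$$

Multiplying by $\epsilon_j/\rho=32\Lambda Zn_j/\Delta$ completes the proof. ∎

### D. Proof of Theorem 2

Let $\mathcal H_k^j$ be the event that level $j$ reaches Step 2 at time $k$ and $|x_k(s)^\top\xi_k^j|>\epsilon_j/2$ for some $s\in\mathcal U_j$.

**Lemma 5.** $\mathbb P(\mathcal H_k^j)\le1/(2K)$ for all $j$ and $k$.

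*Proof:* Generate in advance the draws of Step 2 for all levels and times, and call them $\omega$. Also generate independent standard Gaussians $v_k^j(s)$. If a reading of $s$ is assigned to filter $j$ at time $k$, let its noise be $v_k^j(s)$. This preserves the law of the algorithm, because each cell supplies at most one used reading per step.

We claim that $\mathcal D_j=(\omega,v^1,\dots,v^{j-1})$ determines, at all times, whether level $j$ is reached, the sets $\mathcal V_j$ and $\mathcal U_j$, and the matrices $X_k^j$ and $\Sigma_k^j$.

We argue by induction on $j$. The field is fixed in advance, so by the induction hypothesis $\mathcal D_j$ determines all estimates and decisions of the levels below $j$. It therefore determines whether level $j$ is reached, and with which sets. Given these and $\omega$, the matrix $X_k^j$ depends only on $\Sigma_k^j$, which depends only on $X_0^j,\dots,X_{k-1}^j$. Induction on $k$ proves the claim.

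The array $v^j$ is independent of $\mathcal D_j$, so Lemma 1-3) applies conditionally on $\mathcal D_j$. If Step 2 is reached, then for each $s\in\mathcal U_j$ the variable $x_k(s)^\top\xi_k^j$ is centered Gaussian with variance at most $2h_j$. A union bound gives

$$\mathbb P(\mathcal H_k^j)\le2N\exp\big(-\epsilon_j^2/(16h_j)\big)=2Ne^{-\Lambda}=1/(2K).\qquad∎$$

**Lemma 6.** The loop is left in Step 1 of level $j$ at most $4\pi_jK$ times.

*Proof:* By Lemma 1-2), each step increases $\log\det\Sigma_k^j$ by at most

$$N\log(1/\gamma_j)\le2N(1-\gamma_j)\le2\pi_jh_j.$$

At an exit in Step 1, the matrix $X_k^j$ has a single row $x^\top$, with $\eta_j\|x\|^2\le h_j$ and $x^\top\Sigma_k^jx>2h_j$. The bound then improves by $\log\frac{1+2h_j}{1+h_j}\ge h_j/2$. By Lemma 1-1), $\det\Sigma_K^j\ge\det\Sigma_0^j$. Hence the number of such exits is at most $2\pi_jh_jK/(h_j/2)$. ∎

Call level $j$ *accurate* at time $k$ if it performs Step 3 with $|\widehat\phi(s)-\phi_k(s)|\le\epsilon_j$ for all $s\in\mathcal U_j$.

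**Lemma 7.** If levels $1,\dots,j-1$ are accurate at time $k$, then every $j$-admissible set has regret at most $12I\epsilon_j$.

*Proof:* Fix an optimal set $S^\star$. We show by induction that $S^\star$ is $j$-admissible and that the values of $\phi_k$ on $\mathcal U_j$ differ by at most $12\epsilon_j$. These two facts imply the lemma. Both hold for $j=1$.

Suppose they hold at level $j$ and that this level is accurate. Let $\tau^\star$ be the $(I-|\mathcal V_j|)$-th largest true value on $\mathcal U_j$. Accuracy gives $|\tau-\tau^\star|\le\epsilon_j$.

A newly accepted cell has true value above $\tau+\epsilon_j\ge\tau^\star$, so it belongs to $S^\star$. A discarded cell has true value below $\tau-\epsilon_j\le\tau^\star$, so it does not. Thus $S^\star$ is $(j+1)$-admissible. The true values on $\mathcal U_{j+1}$ are within $3\epsilon_j$ of $\tau$, so they differ by at most $6\epsilon_j=12\epsilon_{j+1}$. ∎

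Consider a step without a survey. Let $j'$ be the level at which the loop is left, with $j'=J+1$ if it runs to its end. The occupied set is $j$-admissible for every $j\le j'$, because the admissible families are nested.

If all levels below $j'$ are accurate, apply Lemma 7 at $j'$. Otherwise apply it at the first inaccurate level $j$, where $\mathcal E_k^j$ or $\mathcal H_k^j$ must occur. Thus, at every step,

$$r_k\le I\,\mathbb 1\{\text{survey}\}+6I\Delta+12I\sum_{j=1}^J\epsilon_j\Big(\mathbb 1\{\text{Step 1 exit or probe at level }j\}+\mathbb 1_{\mathcal E_k^j}+\mathbb 1_{\mathcal H_k^j}\Big).$$

The expected number of surveys is at most $J\Delta K$. The expected number of probes at level $j$ is at most $\pi_jK$, and $\epsilon_j\pi_j=\Delta/2$.

Since $\Delta>K^{-1/2}/4$, both $J$ and $\log(1+N/\eta_j)$ are $\mathcal O(\Lambda)$, and $K\Delta\ge1/4$. Also $n_j\le n_J$ and $\sum_{j\le J}1/\epsilon_j\le2/\Delta$. Lemmas 5 and 6 and Proposition 2 therefore give

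$$\mathbb E[R_K]\le C'\Big(\Lambda K\Delta+\Lambda^3\frac{Zn_J}\Delta+\Lambda\frac{ZB\sqrt{n_J}}{\Delta^2}\Big),\tag{15}$$

where $C'$ depends only on $I$, $\underline\alpha$ and $\bar\alpha$.

If $\Delta_\star=1$, the theorem follows from $r_k\le I$. Otherwise there are two cases.

- In discount mode, $\Delta_\star=\Delta_1$. By (3), $Zn_J=N\le K\Delta_\star^2$ and $ZB\sqrt{n_J}=\sqrt{NZ}B\le K\Delta_\star^3$.
- In survey mode, $\Delta_\star=\Delta_2$ and $n_J\le4\chi/\Delta_\star$. By (3), $Zn_J\le4\chi K\Delta_\star^2$ and $ZB\sqrt{n_J}\le2\sqrt\chi\,K\Delta_\star^3$.

Substituting into (15), with $\Delta_\star/4<\Delta\le\Delta_\star/2$, proves the theorem. ∎
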